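\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}

\title{How Much Inertia Does Bitcoin Mining Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under inertial mining, miners leave their chain only for one that is at least $I$ blocks longer. \citet{MPT} showed that this is an equilibrium of the Bitcoin mining game if the largest miner has power $\alpha<1/2$ and $I$ is large enough, and left open how large $I$ must be. We work in their model, which has no network delays, public random tie-breaking, and long-run block shares as payoffs. We show that the least such $I$ is $c^*/(1-2\alpha)+O(1)$, where $c^*\in(0.30,0.45)$ is defined by a Brownian stopping problem. The lower bound holds for every protocol that publishes blocks at once and yields to a lead of $I$ blocks. The upper bounds are explicit: $I=6$ suffices for $\alpha\le0.43$. We also show that demanding a lead of $\lceil2\sqrt h\rceil+4$ before abandoning $h$ blocks is an equilibrium for all $\alpha\le1/2$, the endpoint included, and that the coefficient $2$ in this rule cannot be lowered. Hence a fair decentralized equilibrium exists exactly when no miner has a strict majority.
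\end{abstract}

\section{Introduction}

The mining protocol of \citet{Nakamoto} is meant to give each miner a share of the blocks equal to his share of the computing power. Nobody enforces it, and \citet{ES} found that a large miner can do better by hiding blocks and releasing them later to displace the blocks of others. \citet{MPT} recently showed that the intended outcome can nonetheless be sustained in equilibrium. Their \emph{inertial mining} protocol ignores a competing chain until it leads by $I$ blocks. Their main theorem says that if the largest mining power $\alpha$ is below one half, then some $I$ makes this protocol an equilibrium.

Inertia has a cost, since miners may go on extending a chain that is not the longest. One would therefore like to use as little of it as possible. \citet{MPT} leave the required $I$ undetermined, and conjecture that it is of practical size unless $\alpha$ is very near one half. Their theorem also leaves open whether another protocol could manage with much less inertia, and whether a fair equilibrium exists when a miner has exactly half of the power.

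We answer these questions in their model. Our main result is that the least $I$ for which inertial mining is an equilibrium equals
\[
\frac{c^*}{1-2\alpha}+O(1),
\]
with an error bounded uniformly over $\alpha<1/2$. The constant $c^*$ is the critical value of a stopping problem for Brownian motion with drift, and lies between $0.30$ and $0.45$. We also give a closed-form sufficient condition, which bears out the conjecture: a lead of six blocks deters every miner with at most $43\%$ of the power. The lower bound is not special to inertial mining. It applies to any protocol, however it breaks ties or depends on history, under which blocks are published at once and a chain that leads by $I$ is accepted. Within this class, inertial mining is optimal up to a bounded number of blocks.

No fixed $I$ works at $\alpha=1/2$. Our second result covers this case by letting the required lead grow with the number $h$ of blocks that a switch would discard. A lead of $\lceil2\sqrt h\rceil+4$ gives an equilibrium for every power profile with $\alpha\le1/2$. If the coefficient $2$ is replaced by a smaller one, equilibrium fails at and near one half.

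The main difficulty is that a deviator may keep many hidden chains, move his effort between them, and publish parts of them. \citet{MPT} handle this by charging each displaced block to a single block of the deviator. To reach the sharp threshold we value whole chains instead. We treat each hidden chain as an option whose value depends on its lead and on the number of blocks it would displace. We show that a suitable sum of these values, added to the deviator's gains so far, is a supermartingale. This reduces the equilibrium question to four inequalities about a race between two chains.

\subsection{Related literature}

The closest work is \citet{MPT}. The formulation of the game, the inertial protocol with constant $I$, and the comparison of displaced honest blocks with lost dishonest ones are theirs. Our proofs do not use their main theorem.

For the standard protocol, \citet{SSZ} compute near-optimal deviations by replacing the block share with a linear reward, as we also do. \citet{KKKT} bound the power below which honest mining is a best response in a complete-information game, and \citet{SNS} obtain nearly matching bounds for a richer action space. Both use potential functions, and our certificates belong to this tradition. \citet{Lee} corrects a bound of \citet{SSZ} and points out an analogy between selfish mining and classical stopping problems for random walks. In the standard protocol, withholding is already profitable above one third of the power \citep{ES}.

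Resistance to reorganizations has also been proposed as a practical defense. \citet{ZP} let length decide a fork only when one chain leads by a fixed margin, and \citet{Buterin} and \citet{Garoffolo} penalize a competing chain more heavily the later it appears. So the idea of a margin that grows with the age of a fork is not new. What we add is an equilibrium proof and the sharp rate of growth. \citet{PS} and \citet{Colordag} obtain approximate equilibria below one half by changing the data structure and the rewards, both of which we leave as they are.

\section{The Model}

We use the game of \citet{MPT}, which we recall here.

\subsection{Blocks and chains}

A \emph{block} consists of its own label and the label of its parent, both in $[0,1]$. A \emph{chain} is a finite sequence of distinct blocks that starts at the \emph{genesis} block, in which each block is the parent of the next. The \emph{depth} $\Delta(v)$ of a block $v$ is the number of blocks after the genesis block in the chain ending at $v$. New labels are independent and uniform. So, almost surely, labels are distinct, hidden labels are never guessed, and a block that is not on a chain when it is mined never is. We identify blocks with their labels.

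\subsection{The Bitcoin Mining Game}

There are finitely many players, at least two, with \emph{mining powers} $\alpha_i>0$ that sum to one. Initially only the genesis block exists, and it is public. Each period $t=1,2,\ldots$ has four stages.
\begin{enumerate}
\item Everyone observes a fresh public random signal $\Xi_t$.
\item Each player chooses a parent label.
\item Nature selects one player, independently of the past, choosing $i$ with probability $\alpha_i$. He privately obtains a new block with his chosen parent.
\item Each player may publish any of his own blocks.
\end{enumerate}
A player observes the signals, his own blocks, and the blocks published in earlier periods. He may randomize.

The utility of player $i$ is
\[
u_i=\liminf_{t\to\infty}\ \bigl(\text{fraction of $i$'s blocks in the longest public chain after period $t$}\bigr),
\]
where the fraction is averaged over the longest chains if there are several. An \emph{equilibrium} is a Nash equilibrium for the payoffs $\E[u_i]$. It is \emph{fair} if $u_i=\alpha_i$ almost surely for every $i$. A fair equilibrium is decentralized, in that several players have positive shares.

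\subsection{Inertial Mining and an Open Problem}

A \emph{branch} is a public chain that is not contained in a longer public chain. A \emph{schedule} is a nondecreasing function $I\colon\{1,2,\ldots\}\to\{1,2,\ldots\}$. A branch $C$ is \emph{decisive} if
\[
|C|\ge|C'|+I(|C'\setminus C|)\qquad\text{for every other branch }C'.
\]
Under \emph{inertial mining with schedule $I$}, players publish every block immediately, and in period $t$ they mine on a common \emph{target} $b_t$. The first target is the genesis block. Later targets are chosen as follows.
\begin{itemize}
\item \textbf{Decisive branch.} If there is a decisive branch, $b_t$ is its last block.
\item \textbf{Inertia.} If there is none, begin at $b_{t-1}$ and use $\Xi_t$ to step to a uniformly random public child for as long as one exists. The block reached is $b_t$.
\end{itemize}
A constant schedule gives the protocol of \citet{MPT}. With any schedule, if nobody deviates then all blocks lie on one chain, and $u_i=\alpha_i$ almost surely.

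\begin{theorem*}[Mueller-Frank, Pan and Tamuz]
If $\max_i\alpha_i<1/2$, inertial mining is an equilibrium for all sufficiently large constant $I$. If some $\alpha_i>1/2$, then $u_i=1$ in every equilibrium.
\end{theorem*}

These are their Theorem~1 and Proposition~2. The problem they leave open is to determine how large $I$ must be. Throughout, given $\alpha\in(0,1/2]$, we write
\[
\beta=1-\alpha,\qquad \eps=1-2\alpha .
\]

\section{Too Little Inertia}

We begin with the negative results. Suppose a player of power $\alpha$ builds a private chain, stops at a time of his choosing, and publishes the chain if it leads by at least $I$. His lead is a random walk with drift $-\eps$. When $\eps$ is small, each side mines about half of the blocks during the race. Success displaces the others' half and failure forfeits his own. Roughly, then, the attack pays if more than half of the expected time is spent in races that succeed.

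Measuring the lead in units of $1/\eps$ and time in units of $1/\eps^2$ suggests the following definition. Let $B$ be a standard Brownian motion and $Y_t=B_t-t$. Set
\begin{equation}\label{eq:cstar}
c^*=\sup\Bigl\{c>0:\ \E\bigl[\tau\one_{\{Y_\tau\ge c\}}\bigr]>\tfrac12\E[\tau]\text{ for some stopping time $\tau$ of finite mean}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:cstar}
$\displaystyle 0.30<\frac2{e-1}-\frac{e-1}2\le c^*\le\frac5{18}(3-\ln4)<0.45$.
\end{lemma}

For a positive integer $I$, say that the players other than $i$ \emph{yield to a lead of $I$} if their strategies have two properties.
\begin{enumerate}
\item They publish each block in the period in which it is mined.
\item Suppose $i$ publishes, in one period, the last $I$ or more blocks of a branch $C$ that is then at least $I$ longer than every other branch. Then, until $i$ publishes again, they mine only on the $I$-th last block of $C$ or on its descendants.
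\end{enumerate}
Inertial mining with constant $I$ has these properties. So does every protocol that publishes at once and always mines on a public block less than $I$ levels below the top of the longest chain.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_0$ with the following property. If $\alpha_i=\alpha<1/2$ and the other players yield to a lead of
\[
I\le\frac{c^*}{1-2\alpha}-C_0,
\]
then player $i$ has a strategy under which $u_i>\alpha_i$ almost surely. In particular, their strategies are not part of any fair equilibrium.
\end{proposition}

At $\alpha=1/2$ the lead has no drift, and its natural scale is the square root of the length of the race.

\begin{proposition}\label{prop:sqrt}
Suppose $\limsup_{h\to\infty}I(h)/\sqrt h<2$. Then there is an $\alpha_0<1/2$ such that inertial mining with schedule $I$ is not an equilibrium if some player has power in $[\alpha_0,1/2]$.
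\end{proposition}

\section{Inertial Mining: Sharp Conditions for Equilibrium}

Our main result matches Proposition~\ref{prop:lower}.

\begin{theorem}\label{thm:main}
Let $\max_i\alpha_i\le\alpha<1/2$. Inertial mining with constant $I$ is an equilibrium if either
\[
\text{\rm(a)}\quad I\ge\frac1\alpha+\frac1{8\alpha(1-\alpha)(1-2\alpha)}
\qquad\text{or}\qquad
\text{\rm(b)}\quad I\ge\frac{c^*}{1-2\alpha}+5 .
\]
If $\max_i\alpha_i=\alpha$, the least constant $I$ for which it is an equilibrium differs from $c^*/(1-2\alpha)$ by at most an absolute constant.
\end{theorem}

Condition (a) gives the following values.
\begin{center}
\begin{tabular}{l|cccc}
largest mining power at most & $0.39$ & $0.43$ & $0.45$ & $0.49$\\\hline
sufficient $I$ & $5$ & $6$ & $8$ & $28$
\end{tabular}
\end{center}

Our second result matches Proposition~\ref{prop:sqrt}.

\begin{theorem}\label{thm:sqrt}
Inertial mining with schedule $I(h)=\lceil2\sqrt h\rceil+4$ is an equilibrium whenever $\max_i\alpha_i\le1/2$.
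\end{theorem}

Together with the majority case of \citet{MPT}, this settles existence.

\begin{corollary}
The mining game has a fair equilibrium if and only if $\max_i\alpha_i\le1/2$.
\end{corollary}

We now describe the construction behind both theorems. Fix $\alpha\in(0,1/2]$ and a player $i$ with $\alpha_i\le\alpha$. Let the others follow inertial mining with schedule $I$, and let $i$ use any strategy. By conditioning on his private randomization we may take it to be pure. Call the genesis block and the blocks of the other players \emph{honest}. Let $N_t$ be the number of blocks that $i$ mines in periods $1,\ldots,t$. Apart from counting them in $N_t$, we ignore blocks that lie on no chain.

Let $D_t=\Delta(b_{t+1})$. By the definition of the protocol, $D_t$ never decreases, and it increases in each period in which an honest block is mined. So every honest block mined by period $t$ has depth at most $D_t$.

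A level $k\in\{1,\ldots,D_t\}$ is \emph{won} if the chain ending at one of $b_1,\ldots,b_{t+1}$ has a block of $i$ at depth $k$. Otherwise it is \emph{open}. Let $R_t$ be the number of won levels. This count favors $i$, because a level stays won even if his block is later abandoned. Each honest block other than the genesis block is a child of a past target. Hence
\begin{equation}\label{eq:won}
\begin{gathered}
\text{every block of $i$ on the chain ending at the target,}\\
\text{or at an honest block, lies at a won level.}
\end{gathered}
\end{equation}

For any block $v$, public or not, let $\rho(v)$ be the depth of the last honest block on the chain ending at $v$. Define the \emph{lead} and the \emph{stake} of $v$ by
\[
x(v)=\Delta(v)-D_t,\qquad h(v)=\#\{\text{open levels in }(\rho(v),D_t]\}.
\]
The stake is the number of open levels that $i$ would win if the others switched to $v$. If $n$ levels are open, each stake $0,\ldots,n$ is attained, by the genesis block or by an honest block at an open level. Let $x_h$ be the largest lead among blocks of stake $h$. The target has stake $0$ by \eqref{eq:won}, so $x_0\ge0$.

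Let $G\colon\mathbb Z\times\mathbb Z_{\ge0}\to[0,\infty)$ be nondecreasing in each argument, and for $x\ge0$ put
\[
F(x)=\sum_{y=1}^x\max\{\beta,\ G(y,0)-G(y-1,0)\}.
\]
We call $G$ a \emph{certificate} for $(\alpha,I)$ if
\begin{align}
&G(2,0)=0,\tag{G1}\\
&G(x-1,h+1)\le G(x,h),\tag{G2}\\
&\alpha G(x+1,h)+\beta G(x-1,h+1)\le G(x,h)+\alpha\beta,\tag{G3}\\
&G(x,h)\ge h+\beta m+F(x-m)\quad\text{whenever }h\ge1\text{ and }I(h)\le m\le x.\tag{G4}
\end{align}
One should read $G(x,h)$ as a bound on the value of a hidden chain with lead $x$ and stake $h$. A new race is worthless (G1), and a neglected chain does not gain value (G2). Working on a chain earns at most $\alpha\beta$ per period (G3). The value of a chain covers both the reward for publishing part of it and the value of what stays hidden (G4). The function $F$ accounts for the extra options at stake zero, where blocks can be published directly or used to create ties.

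The deviator can also improve his odds in a tie by entering several blocks. Call a block of $i$ a \emph{duplicate} if its parent already had a child belonging to $i$ when it was mined. Let $Q_t$ be the number of duplicates of depth greater than $D_t$. Finally, define
\[
Z_t=R_t-N_t+\alpha(t-D_t),\qquad
\Phi_t=F(x_0)+\sum_{h=1}^nG(x_h,h),\qquad
\Psi_t=Z_t+\Phi_t+\beta Q_t .
\]
Here $Z_t$ measures the deviator's gain so far, and $\Phi_t+\beta Q_t\ge0$ is the value of his options. Let $\cF_t$ be generated by all events of the first $t$ periods together with $\Xi_{t+1}$. The following is the central step.

\begin{proposition}\label{prop:super}
If $G$ is a certificate for $(\alpha,I)$, then $(\Psi_t)$ is an $(\cF_t)$-supermartingale. This remains true if nature selects $i$ in period $t$ with any fixed probability $p_t\le\alpha$.
\end{proposition}

Utility is measured on the longest chain, which need not be the target's chain. At $\alpha=1/2$ the two can differ in a positive fraction of their blocks. We deal with this by a small change of measure, which is why Proposition~\ref{prop:super} allows other selection probabilities.

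\begin{proposition}\label{prop:payoff}
If there is a certificate for $(\alpha,I)$ and $\alpha_i\le\alpha$, then $u_i\le\alpha_i$ almost surely, whatever strategy $i$ uses against inertial mining with schedule $I$.
\end{proposition}

It remains to find certificates. For Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:sqrt} we use the square of the positive part of $\beta(x-2)+\eps h$. For Theorem~\ref{thm:main}(b) we use the value function of a discrete version of \eqref{eq:cstar}.

\section{Discussion and Conclusion}

A fair equilibrium that publishes at once and yields to a fixed lead needs that lead to be about $c^*/(1-2\alpha)$, and inertial mining achieves this. The attack behind the lower bound keeps one hidden chain and never creates a tie. So all the other deviations together raise the required lead by only a bounded number of blocks.

Both theorems extend to coalitions. A group of total power at most $\alpha$ can be treated as one player in Proposition~\ref{prop:payoff}. The sum of its members' utilities is then almost surely at most their total power.

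We have not found a closed form for $c^*$, and we have not computed the constant $C_0$. Proposition~\ref{prop:lower} does not cover protocols that themselves withhold blocks. All our results concern a model with instant communication and undiscounted payoffs. Under network outages, a larger $I$ would also prolong accidental forks, and it would be useful to weigh that cost against the incentive constraint found here.

\appendix
\section{Appendix: Missing Proofs}

We repeatedly use Wald's identities. If $X$ is a random walk or Brownian motion started at $0$, with mean $a$ and finite variance $v$ per unit of time, and $\tau$ is a stopping time of finite mean, then $\E[X_\tau]=a\E[\tau]$ and $\E[(X_\tau-a\tau)^2]=v\E[\tau]$.

\subsection{Proof of Lemma~\ref{lem:cstar}}

\begin{proof}
\textbf{Upper bound.} Let $V_t=-\frac65B_t-\frac{18}{25}t=-\frac65Y_t-\frac{48}{25}t$, so that $e^{V_t}$ is a positive martingale. Let $f(v)=e^v-1-v\ge0$. For every $\tau$ of finite mean,
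\[
\E[f(V_\tau)]\le-\E[V_\tau]=\tfrac{18}{25}\E[\tau].
\]
The tangent to $f$ at $-\ln4$ gives $f(v)\ge-\frac34v-\frac14(3-\ln4)$. So if $Y_\tau\ge c\ge\frac5{18}(3-\ln4)$, then $f(V_\tau)\ge\frac{36}{25}\tau$. Hence $\E[\tau\one_{\{Y_\tau\ge c\}}]\le\frac12\E[\tau]$ for these $c$.

\textbf{Lower bound.} Fix $0<c<1/2$ and a small $\eta>0$. Let $y_t=Y_t+\eta$, let $\zeta$ be its exit time from $(0,1/2)$, let $S$ be the event that it exits at $1/2$, and let $q=\P(S)$. Optional stopping for the martingales $e^{2y_t}$, $y_t+t$ and $(t-y_t)e^{2y_t}$ gives
\[
q=\frac{e^{2\eta}-1}{e-1},\qquad \E[\zeta]=\eta-\frac q2,\qquad (e-1)\E[\zeta\one_S]=\frac{eq}2-\eta e^{2\eta}-\E[\zeta].
\]
As $\eta\to0$, we get $\E[\zeta]/q\to\frac{e-2}2$ and $\E[\zeta\one_S]/q\to\frac1{e-1}-\frac12$. Off $S$, let $\tau=\zeta$. On $S$, let $\tau$ be the first time after $\zeta$ at which $Y=c$. This adds $q(\frac12-\eta-c)$ to both expectations, and $S=\{Y_\tau\ge c\}$. Thus
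\[
\frac{2\E[\tau\one_S]-\E[\tau]}q\longrightarrow\frac2{e-1}-\frac{e-1}2-c .
\]
Whenever this limit is positive, $c$ belongs to the set in \eqref{eq:cstar}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Player $i$, of power $\alpha\le1/2$, plays in i.i.d.\ rounds. He begins each round at the end of a longest public chain and builds a private chain there. Let $X_n$ be the number of his blocks minus the number of other blocks in the first $n$ periods of the round. He can observe it, since exactly one block is mined per period. The round ends at a possibly randomized stopping time $\nu\ge1$ of finite mean. On an event $S\subseteq\{X_\nu\ge1\}$, known to him at that time, he publishes his chain. Otherwise he discards it.

\begin{lemma}\label{lem:rounds}
Suppose the other players publish immediately, and all but at most $\ell$ of the blocks that $i$ publishes in a round stay in every longest chain forever. If
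\begin{equation}\label{eq:gain}
\tfrac12\E[\nu\one_S]-\alpha\beta\E[\nu]-\ell\,\P(S)>0,
\end{equation}
then $u_i>\alpha$ almost surely.
\end{lemma}

\begin{proof}
In a round, $i$ mines $A=(\nu+X_\nu)/2$ blocks and the others mine $H=(\nu-X_\nu)/2$. The longest public chain grows by at most $H+X_\nu\one_S$, and $i$ keeps at least $(A-\ell)\one_S$ blocks. The $k$-th round has length $o(k)$ almost surely, so the strong law gives
\[
u_i\ge\frac{\E[(A-\ell)\one_S]}{\E[H+X_\nu\one_S]}.
\]
We have $\E[H]=\beta\E[\nu]$, and $A-\alpha X_\nu\ge\nu/2$ on $S$. So the numerator minus $\alpha$ times the denominator is at least the left side of \eqref{eq:gain}.
\end{proof}

We pass between the walk and $Y$ by the classical Skorokhod embedding.

\begin{lemma}\label{lem:embed}
Let $\alpha<1/2$ and define $\delta>\eps$ by $\tanh\delta=\eps$. Let $\theta_0=0$, and let $\theta_n$ be the first time after $\theta_{n-1}$ at which $|Y-Y_{\theta_{n-1}}|=\delta$. Then $(Y_{\theta_n}/\delta)_n$ is a $\pm1$ walk that steps up with probability $\alpha$. The durations $\theta_n-\theta_{n-1}$ are i.i.d.\ with mean $\mu=\delta\eps$, and are independent of this walk. From any starting point, the exit time of $Y$ from an interval of length $2\delta$ has mean $O(\delta^2)$ and second moment $O(\delta^4)$, with absolute constants.
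\end{lemma}

\begin{proof}
Without drift, the exit side is uniform and independent of $\theta_1$, by symmetry. The drift multiplies their joint law by the density $e^{-Y_{\theta_1}}e^{-\theta_1/2}$. This is a product, so independence is preserved, and the upper exit has probability $e^{-\delta}/(e^\delta+e^{-\delta})=\alpha$. In any time span of length $\delta^2$, the process falls by more than $2\delta$ with probability at least $\P(B_1<-2)$. This gives the moment bounds. Finally, $\E[\theta_1]=-\E[Y_{\theta_1}]=\delta\eps$, and the strong Markov property gives the rest.
\end{proof}

To lose only a bounded number of blocks in the embedding, we need a Brownian rule with a quantitative margin.

\begin{lemma}\label{lem:margin}
For each $\eta\in(0,1/20]$ there are a stopping time $\sigma>0$ with finite mean $M$ and an event $S$ determined at time $\sigma$, such that $Y_\sigma=c^*-3\eta$ on $S$ and
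\[
2\E[\sigma\one_S]-M\ge\frac{\eta M}5,\qquad \P(S)\le25M,\qquad M\ge\frac\eta{13}.
\]
\end{lemma}

\begin{proof}
Take $\tau$ satisfying the inequality in \eqref{eq:cstar} for $c=c^*-\eta$. Apply it repeatedly to the increments of $Y$, and call an attempt successful if its increment is at least $c$. Let $\sigma_0$ be the end of the first attempt that is successful or leaves $Y\le-\eta$. Let $S$ be the event that this attempt is successful. Write $q=\P(S)$ and $M_0=\E[\sigma_0]$.

The number of attempts is at most geometric, so it has a finite mean $\bar n$. By Wald's identity, $M_0=\bar n\E[\tau]$ and
\[
\E[\sigma_0\one_S]\ge\bar n\,\E[\tau\one_{\{Y_\tau\ge c\}}]>M_0/2 .
\]
On $S$ we have $Y_{\sigma_0}\ge c^*-2\eta\ge1/5$, so $B_{\sigma_0}\ge\sigma_0+1/5$. As $\E[B_{\sigma_0}^2]=M_0$, it follows that $q\le25M_0$ and $\E[\sigma_0^2\one_S]\le M_0$. By Cauchy--Schwarz, $M_0^2/4<qM_0$, so $q>M_0/4$.

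Off $S$, let $\sigma=\sigma_0$. On $S$, continue until $Y$ falls to $c^*-3\eta$. This adds the same finite amount
\[
a=\E[(Y_{\sigma_0}-c^*+3\eta)\one_S]\ge\eta q\ge\eta M_0/4
\]
to $M_0$ and to $\E[\sigma_0\one_S]$. Hence $2\E[\sigma\one_S]-M\ge a\ge\eta M/5$, where $M=M_0+a$. Lastly,
\[
M=-\E[Y_\sigma]\ge\eta(1-q)-(c^*-3\eta)q\ge\eta-c^*q\ge\eta-12M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose first that the rounds satisfy $X_\nu\ge I$ on $S$. A published chain then leads every other branch by at least $I$. Let $w$ be its $I$-th last block. By induction, all blocks published later descend from $w$. Indeed, the other players yield, $i$ always starts from a longest chain, and the $I$-th last block of his next published chain is one of his new blocks. So Lemma~\ref{lem:rounds} applies with $\ell=I$.

Let $\delta\le\eta\le1/20$, and take $\sigma$, $S$ and $M$ from Lemma~\ref{lem:margin}. Couple the walk with $Y$ by $X_n=Y_{\theta_n}/\delta$, and let $\nu=\min\{n:\theta_n\ge\sigma\}$. Player $i$ can implement this rule. After each period he privately draws the next piece of the path of $Y$, conditioned on the step he observed. On $S$ we have $X_\nu\ge(c^*-3\eta)/\delta-2$. So $X_\nu\ge I$ on $S$ provided that
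\begin{equation}\label{eq:Ibound}
I\le\frac{c^*-3\eta}\delta-2 .
\end{equation}

We now check \eqref{eq:gain}. All implied constants below are absolute, and we use $\delta\le13M$ and $\delta^2/2\le\mu\le\delta^2$. By the strong Markov property and Lemma~\ref{lem:embed}, $\E[\theta_\nu-\sigma]=O(\delta^2)$. Wald's identities give
\[
\mu\E[\nu]=\E[\theta_\nu]=M+O(\delta M),\qquad
\E[(\theta_\nu-\mu\nu)^2]=O(\delta^4)\E[\nu]=O(\delta^2M).
\]
Since $\theta_\nu\ge\sigma$ and $\P(S)\le25M$, Cauchy--Schwarz yields $\mu\E[\nu\one_S]\ge\E[\sigma\one_S]-O(\delta M)$. By \eqref{eq:Ibound}, $\mu I\,\P(S)\le25\delta M$. As $\alpha\beta\le1/4$, we conclude that
\[
4\mu\Bigl(\tfrac12\E[\nu\one_S]-\alpha\beta\E[\nu]-I\,\P(S)\Bigr)\ge\Bigl(\frac\eta5-C_1\delta\Bigr)M
\]
for an absolute constant $C_1>0$.

Let $C_2=5C_1+1$. If $\delta\le1/(20C_2)$, the choice $\eta=C_2\delta$ gives a profitable deviation for every $I\le c^*/\delta-3C_2-2$. Since $1/\eps-1/\delta=\coth\delta-1/\delta<1$, any $C_0\ge3C_2+3$ works in this range. For larger $\delta$, the ratio $c^*/\eps$ is bounded, and a large enough $C_0$ makes the statement vacuous.
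\end{proof}

\subsection{Proof of Proposition~\ref{prop:sqrt}}

The proof uses moment arguments familiar from the study of square-root boundaries \citep{BF,Shepp}.

\begin{proof}
First let $\alpha=1/2$. Choose $\lambda\in(1,2)$ such that $I(h)\le\sqrt{2\lambda h}$ for large $h$, and let $y_n=\lceil\sqrt{\lambda n}\rceil$. Choose $n_0\ge2$ such that for $n\ge n_0$,
\[
I(\lfloor n/2\rfloor)\le y_n,\qquad y_{n+1}\le y_n+1,\qquad (y_n+1)^2+2(y_n+1)\le2n .
\]
Let $\tau$ be the first $n\ge1$ at which either $X_n\le0$, or $n\ge n_0$ and $X_n\in\{y_n,y_n+1\}$. Let $S$ be the event that the walk stops for the second reason.

We claim that $\E[\tau]<\infty$. Condition on the first $n_0$ steps, and suppose $\tau>n_0$. The sequence $X_n-y_n$ moves by at most two per step, so it cannot jump over $\{0,1\}$. If $X_{n_0}>y_{n_0}+1$, the martingale $X_n^2-n$ is at least $(\lambda-1)n$ for $n_0\le n\le\tau$. Optional stopping then bounds $\E[\tau\wedge N]$ uniformly in $N$. If $X_{n_0}<y_{n_0}$, then $0\le X_n\le\sqrt{2n}$ for $n_0\le n\le\tau$, so the martingale $3nX_n-X_n^3$ is at least $nX_n\ge X_n^2$. This bounds $\E[X_{\tau\wedge N}^2]$, and hence $\E[\tau\wedge N]$, uniformly in $N$. There are finitely many initial paths, so the claim follows.

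With probability $1/2$ the first step is down and $X_\tau=-1$. On every other failure, $X_\tau=0$. Wald's identities give $\E[X_\tau\one_S]=1/2$ and
\[
\E[\tau]=\tfrac12+\E[X_\tau^2\one_S]\le\tfrac12+\E[(2\tau-2X_\tau)\one_S]=2\E[\tau\one_S]-\tfrac12 .
\]
So \eqref{eq:gain} holds with $\ell=0$. By dominated convergence it also holds for $\nu=\tau\wedge N$ and the event $S\cap\{\tau\le N\}$, for some finite $N$. For this bounded rule the left side of \eqref{eq:gain} is a polynomial in $\alpha$. It is therefore positive on an interval $[\alpha_0,1/2]$ with $\alpha_0<1/2$.

It remains to justify $\ell=0$. Suppose a round starts at the end of a decisive branch, as the first round does. The others extend that branch by $H$ blocks, and it stays decisive. On success, $H\le\lfloor\nu/2\rfloor$, so either $H=0$ or $X_\nu\ge I(H)$. The published chain extends the initial decisive branch, so it also has the required lead over all older branches. It is thus decisive. By induction, all later play extends it, and Lemma~\ref{lem:rounds} applies.
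\end{proof}

\subsection{Proof of Proposition~\ref{prop:super}}

\begin{proof}
Each $\Psi_t$ takes finitely many values, so it is integrable. Put $K(x)=F(x)-G(x,0)$ for $x\ge0$. This function is nondecreasing, and (G1) gives
\[
K(0)=0,\qquad K(1)=\beta,\qquad K(2)=2\beta\ge1 .
\]

We break the passage from $b_t$ to $b_{t+1}$ into moves of a provisional target $b$, of depth $D$. After each move we mark as won the levels at which the chain ending at $b$ has a block of $i$, and recompute $Z$, $\Phi$ and $Q$. No move increases $Q$. We first show that two kinds of move do not increase $Z+\Phi$. In both, every honest block has depth at most $D$.

\paragraph{Advance.} The target moves to a child that belongs to $i$. This child has stake $0$ and lead $1$, so $x_0\ge1$. The new level is won, so $Z$ rises by $1-\alpha=\beta$. Stakes are unchanged and all leads fall by one. Thus $\Phi$ falls by
\begin{equation}\label{eq:advance}
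F(x_0)-F(x_0-1)+\sum_{h=1}^n\bigl(G(x_h,h)-G(x_h-1,h)\bigr)\ge\beta .
\end{equation}

\paragraph{Switch.} The target moves to the last block $v$ of a decisive branch that does not contain $b$. Let $k\ge1$ be the number of blocks of the chain ending at $b$ that are not on this branch. Let $m=x(v)$ and $h=h(v)$. Comparing with any branch through $b$ gives $m\ge I(k)$. The two chains agree up to depth $D-k$, so any level in $(\rho(v),D-k]$ is won, by \eqref{eq:won}. Hence $h\le k$. If $h\ge1$, it follows that $x_h\ge m\ge I(h)$.

After the move, all levels in $(\rho(v),D+m]$ are won. By \eqref{eq:won}, no lower level changes status. So $R$ rises by $h+m$ and $Z$ rises by $h+\beta m$. Every lead falls by $m$, and a stake $j$ becomes $\max\{j-h,0\}$. The terms of $\Phi$ with $j>h$ do not increase, as $G$ is monotone. The stakes $0,\ldots,h$ merge into stake $0$. Let $j^*$ maximize $x_j$ over $0\le j\le h$. We must show that
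\begin{equation}\label{eq:switch}
h+\beta m+F(x_{j^*}-m)\le F(x_0)+\sum_{j=1}^hG(x_j,j).
\end{equation}
If $h=0$, this holds because the increments of $F$ are at least $\beta$. If $j^*=h\ge1$, it follows from (G4). If $j^*<h$, then (G4) gives $h+\beta m\le G(x_h,h)$, and the term with index $j^*$ covers $F(x_{j^*}-m)$. For $j^*=0$ this is because $F$ is increasing. For $j^*\ge1$ it is (G4) again, since $x_{j^*}\ge m\ge I(h)\ge I(j^*)$. This proves \eqref{eq:switch}.

\medskip
Now consider period $t$. Using the state at the start of the period, define
\[
\omega_h=G(x_h,h)-G(x_h-1,h+1),\qquad \omega=\sum_{h=0}^n\omega_h .
\]
By (G2), each $\omega_h\ge0$.

\paragraph{Player $i$ mines.} The increases in $t$ and $N_t$ lower $Z$ by $\beta$. If the new block is a duplicate, it has the same stake and lead as an older block. Then $\Phi$ is unchanged and $\beta Q$ rises by at most $\beta$. Otherwise $Q$ is unchanged. The block has the same stake as its parent, so at most one $x_h$ changes, and it rises by one. Condition (G3) can be written as
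\[
G(x_h+1,h)-G(x_h,h)\le\beta+\frac\beta\alpha\omega_h .
\]
By the definition of $F$, the bound for $h=0$ also holds for $F(x_0+1)-F(x_0)$. After the block is mined, the target stays, makes a series of advances, or switches. In all cases,
\begin{equation}\label{eq:up}
\Psi_t-\Psi_{t-1}\le\frac\beta\alpha\,\omega .
\end{equation}

\paragraph{Another player mines.} The new honest block $w$ is a public child of $b_t$, and has no children. Condition on everything up to the end of period $t$, but not on $\Xi_{t+1}$. We show that the expected change in $\Psi$ is at most $-\omega$.

Suppose the target first moves to $w$. Then $t$ and $D$ both rise by one, so $Z$ is unchanged. The new level is open. Every older block loses one unit of lead and gains one of stake, and $w$ is the only block of stake $0$. So $Z+\Phi$ changes by
\begin{equation}\label{eq:lose}
-\omega-K(x_0).
\end{equation}
If there is a decisive branch, we regard the target as moving to $w$ and then, if that branch does not end at $w$, switching. The visit to $w$ wins no level, so this gives the correct final state. If there is no decisive branch and $w$ is the only public child of $b_t$, the target moves to $w$. In both cases $\Psi$ changes by at most $-\omega$.

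In the remaining case there is no decisive branch, and $b_t$ has $r\ge1$ other public children. They belong to $i$, so $x_0\ge1$. With probability $1/(r+1)$ the target moves to $w$. Otherwise it advances to one of these children, and then possibly advances further. After the first advance, $w$ has stake $0$ and lead $0$, so it does not affect $\Phi$. Including the increase in $t$, this advance raises $Z$ by $1$. By \eqref{eq:advance} and the monotonicity of $G$ in $h$, the change in $Z+\Phi$ is at most
\begin{equation}\label{eq:win}
-\omega+\bigl[1+\omega_0-F(x_0)+F(x_0-1)\bigr].
\end{equation}
Let $\kappa=\min\{K(x_0),1\}$. If $x_0=1$, then $\omega_0=0$ and the bracket equals $\alpha\le\beta=\kappa$. If $x_0\ge2$, then $F(x_0)-F(x_0-1)\ge G(x_0,0)-G(x_0-1,0)\ge\omega_0$, and the bracket is at most $1=\kappa$. By \eqref{eq:lose} and \eqref{eq:win}, the expected change in $Z+\Phi$ is at most
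\[
-\omega+\kappa\,\frac{r-1}{r+1}\le-\omega+\beta(r-1).
\]
At least $r-1$ of the children are duplicates, and they cease to count in $Q$ whichever child is chosen. So the expected change in $\Psi$ is again at most $-\omega$.

\medskip
Combining this with \eqref{eq:up} and $p_t\le\alpha$, we obtain
\[
\E[\Psi_t-\Psi_{t-1}\mid\cF_{t-1}]\le\Bigl(p_t\frac\beta\alpha-(1-p_t)\Bigr)\omega\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:payoff}}

\begin{proof}
Let $\Lambda_T$ be the largest $n\in\{0,\ldots,T\}$ such that $i$ mined at least half of the blocks in periods $T-n+1,\ldots,T$. Take a longest public chain after period $T$. It has depth at least $D_T$. Suppose its last honest block was mined in period $t$, with $t=0$ for the genesis block. That block has depth at most $D_t$. So it is followed by at least $D_T-D_t$ blocks, all mined by $i$ after period $t$. The others mined at most $D_T-D_t$ blocks in periods $t+1,\ldots,T$. Hence $T-t\le\Lambda_T$. By \eqref{eq:won}, the chain contains at most $R_T+\Lambda_T$ blocks mined by $i$.

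Set $W_T=R_T+\Lambda_T-\alpha_iD_T$. Since $\liminf D_T/T\ge1-\alpha_i$ almost surely, $u_i>\alpha_i$ implies $\liminf W_T/T>0$. It therefore suffices to show that, for each $\gamma\in(0,1)$, the event
\[
\mathcal A=\Bigl\{\liminf_{T\to\infty}W_T/T>\gamma\Bigr\}
\]
has probability zero. As $\alpha_i\le\alpha$, $D_T\le T$ and $Z_T\le\Psi_T$,
\begin{equation}\label{eq:W}
-T\le W_T\le\Psi_T+(N_T-\alpha_iT)+\Lambda_T .
\end{equation}

Choose $k>0$ with $e^{-k^2\gamma/2}\le\gamma/8$. Fix $s$ and condition on $\cF_s$ until the last paragraph of the proof. For large $T$, let $\P_T$ be the law of play when, in periods $s+1,\ldots,T$, nature selects $i$ with probability $\alpha_i-k/\sqrt T$ and otherwise selects among the others in proportion to their powers. Strategies are unchanged. By Proposition~\ref{prop:super}, $\E_T[\Psi_T]\le\Psi_s$. Also $\E_T[N_T-\alpha_iT]\le s$.

To bound $\Lambda_T$, let $X_n$ be the number of $i$'s blocks minus the number of other blocks in the last $n\le T-s$ periods. Under $\P_T$ its steps are independent, with mean at most $-\lambda$, where $\lambda=2k/\sqrt T$. By Hoeffding's lemma, $\exp(\lambda X_n+\lambda^2n/2)$ is a supermartingale. If $T$ is large and $\Lambda_T\ge\gamma T/4$, then $n=\min\{\Lambda_T,T-s\}$ satisfies $n\ge\gamma T/4$ and $X_n\ge-s$. The maximal inequality gives
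\[
\P_T(\Lambda_T\ge\gamma T/4)\le e^{\lambda s-k^2\gamma/2}.
\]
Thus $\limsup_T\E_T[\Lambda_T]/T\le3\gamma/8$. By \eqref{eq:W}, $\E_T[W_T]\le\gamma T/2$ for large $T$. Markov's inequality for $W_T+T$ now yields
\[
\P_T(W_T\le\gamma T)\ge1-\frac{1+\gamma/2}{1+\gamma}\ge\frac\gamma4 .
\]
Under the true law, the likelihood ratio of $\P_T$ has second moment
\[
\Bigl(1+\frac{k^2}{T\alpha_i(1-\alpha_i)}\Bigr)^{T-s}\le\Gamma:=\exp\Bigl(\frac{k^2}{\alpha_i(1-\alpha_i)}\Bigr).
\]

By Cauchy--Schwarz, $\P(W_T\le\gamma T\mid\cF_s)\ge\gamma^2/(16\Gamma)$ for all large $T$. So $W_T\le\gamma T$ holds infinitely often with at least this conditional probability, and
\[
\P(\mathcal A\mid\cF_s)\le1-\frac{\gamma^2}{16\Gamma}.
\]
The right side does not depend on $s$. By L\'evy's zero--one law, the left side tends to $\one_{\mathcal A}$ almost surely as $s\to\infty$. Hence $\P(\mathcal A)=0$.
\end{proof}

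\subsection{Proof of Theorem~\ref{thm:main}}

Following the protocol gives each player $\alpha_i$. By Proposition~\ref{prop:payoff}, it is thus enough to exhibit a certificate. We give two.

\begin{lemma}\label{lem:quad}
Let $\alpha\in(0,1/2]$. There is a certificate for $(\alpha,I)$ if
\begin{equation}\label{eq:quad}
\beta(I(h)-2)+\eps h\ge\sqrt{h+\beta I(h)}\qquad\text{for all }h\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G(x,h)=z_+^2$, where $z=\beta(x-2)+\eps h$ and $z_+=\max\{z,0\}$. This function is nonnegative and monotone, and satisfies (G1). Passing to $(x+1,h)$ adds $\beta$ to $z$, and passing to $(x-1,h+1)$ subtracts $\alpha$. This gives (G2). With probabilities $\alpha$ and $\beta$ respectively, the change $\xi$ in $z$ has mean $0$ and variance $\alpha\beta$. So (G3) follows from $(z+\xi)_+^2\le z_+^2+2z_+\xi+\xi^2$.

For (G4), note that \eqref{eq:quad} at $h=1$ forces $I(1)\ge3$, so $I(h)\ge3$ for all $h$. By convexity, $g(y,h)=G(y,h)-G(y-1,h)$ is nondecreasing in both arguments. For $y>I(h)$ it is therefore at least $g(4,0)=3\beta^2\ge\beta$. For $m\ge I(h)$ and $y\ge1$, it follows that $g(m+y,h)\ge\max\{\beta,g(y,0)\}$. Summing increments gives
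\[
G(x,h)\ge G(I(h),h)+\beta(m-I(h))+F(x-m)\qquad\text{for }I(h)\le m\le x.
\]
By \eqref{eq:quad}, $G(I(h),h)\ge h+\beta I(h)$, and (G4) follows.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $0<\eps\le1/10$, $d=\lceil c^*/\eps\rceil$ and $J=d+2$. There is a certificate for $(\alpha,I)$ for every constant $I\ge\beta J/\alpha$.
\end{lemma}

\begin{proof}
Let $L=\beta^2/\eps$. Since $\beta^2-\eps=\alpha^2$, we have $L\ge1$. Let $(X_n,H_n)$ be the walk that steps by $(1,0)$ with probability $\alpha$ and by $(-1,1)$ with probability $\beta$. Define
\[
\psi(x,h)=h+L(x-J),\qquad \varphi(x,h)=\psi(x,h)\one_{\{x\ge J\}},
\]
\[
G(x,h)=\sup_\tau\E_{x,h}[\varphi(X_\tau,H_\tau)-\alpha\beta\tau],
\]
where $\tau\ge0$ ranges over stopping times of finite mean. Because $\beta-\eps L=\alpha\beta$, the process $\psi(X_n,H_n)-\alpha\beta n$ is a martingale with bounded increments.

We have $0\le\varphi\le G\le\sum_n\E_{x,h}[\varphi(X_n,H_n)]$. The sum is finite, since $\P_{x,h}(X_n\ge J)$ decays exponentially. The function $\varphi$ is nondecreasing in each argument, and it satisfies (G2) because $L\ge1$. Using the same steps and stopping rule from two starting points shows that $G$ inherits these properties. Taking one step and then using a nearly optimal rule gives (G3).

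\paragraph{Condition (G4).} By optional stopping,
\[
U(x,h):=G(x,h)-\psi(x,h)=\sup_\tau\E_{x,h}\bigl[(L(J-X_\tau)-H_\tau)\one_{\{X_\tau<J\}}\bigr],
\]
which is nonincreasing in $h$. We claim that $U(x,0)\le U(x-1,0)$. Start at $(x,0)$ and fix $\tau$. If the walk stops before $X$ reaches $x-1$, the payoff is at most $L(J-x)_+$. This is at most the payoff from stopping at once at $(x-1,0)$. Otherwise the walk reaches some $(x-1,h')$, and the conditional expected payoff is at most $U(x-1,h')\le U(x-1,0)$. This proves the claim.

So the increments of $G(\cdot,0)$ are at most $L$, and $F(y)\le Ly$ for $y\ge0$. Since $L-\beta=\alpha\beta/\eps$, the inequality $m\ge\beta J/\alpha$ is equivalent to $L(m-J)\ge\beta m$. For $I\le m\le x$ we therefore have
\[
G(x,h)\ge\varphi(x,h)=h+L(m-J)+L(x-m)\ge h+\beta m+F(x-m).
\]

\paragraph{Condition (G1).} Start at $(2,0)$, and suppose some $\tau$ has a positive expected payoff $V$. On $\{X_\tau>J\}$ we may continue until $X$ returns to $J$. The mean stays finite, and $V$ is unchanged by optional stopping. So assume $X_\tau\le J$. Put
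\[
S=\{X_\tau=J\},\qquad q=\P(S),\qquad M=\E[\tau],\qquad M_S=\E[\tau\one_S].
\]
On $S$ we have $H_\tau=(\tau-d)/2$. As $\alpha\beta=(1-\eps^2)/4$,
\begin{equation}\label{eq:V}
4V=2M_S-2dq-(1-\eps^2)M .
\end{equation}
Embed $X_n-2$ in $Y$ as in Lemma~\ref{lem:embed}. Then $\theta_\tau$ is a stopping time for $Y$, and $S=\{Y_{\theta_\tau}\ge\delta d\}$. The durations are independent of the walk, so $\E[\theta_\tau]=\mu M$ and $\E[\theta_\tau\one_S]=\mu M_S$. Since $\delta d>c^*$, the definition of $c^*$ gives $2M_S\le M$. Hence
\begin{equation}\label{eq:V2}
4V\le\eps^2M-2dq .
\end{equation}

Next we bound $q$ from below. By Wald's second identity,
\[
\eps^2\E[\tau^2\one_S]\le\E[(X_\tau-2+\eps\tau)^2]=(1-\eps^2)M .
\]
So $\eps^2M_S^2\le q(1-\eps^2)M$ by Cauchy--Schwarz. As $V>0$, \eqref{eq:V} gives $M_S>(1-\eps^2)M/2$, and so $q>\eps^2(1-\eps^2)M/4$. By Lemma~\ref{lem:cstar}, $d\ge3$, so $d(1-\eps^2)\ge2$ and $2dq>\eps^2M$. By \eqref{eq:V2}, $V<0$, a contradiction.
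\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $y\ge0$ we have $\sqrt y\le\eps y+1/(4\eps)$. Taking $y=h+\beta I$, we see that \eqref{eq:quad} holds if $\beta(I-2)\ge\eps\beta I+1/(4\eps)$. Since $1-\eps=2\alpha$, this is condition (a), and Lemma~\ref{lem:quad} applies.

(b) If $\eps\le1/10$, then by Lemma~\ref{lem:cstar},
\[
\frac\beta\alpha J\le\frac{1+\eps}{1-\eps}\Bigl(\frac{c^*}\eps+3\Bigr)=\frac{c^*}\eps+3+\frac{2c^*+6\eps}{1-\eps}<\frac{c^*}\eps+5,
\]
and Lemma~\ref{lem:opt} applies. Otherwise $\alpha<0.45$. If $\alpha\le0.43$, then (b) implies $I\ge6$, and we apply (a) with $0.43$ in place of $\alpha$, where its right side is below $5.97$. If $0.43<\alpha<0.45$, then (b) implies $I>0.3/0.14+5>7$, so $I\ge8$. We apply (a) with $0.45$, where its right side is below $7.28$.

The last assertion follows from (b) and from Proposition~\ref{prop:lower} applied to a largest miner.
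\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
Take $\alpha=1/2$. For $I(h)\ge3$, condition \eqref{eq:quad} is equivalent to $(I(h)-3)^2\ge4h+5$. The schedule $I(h)=\lceil2\sqrt h\rceil+4$ satisfies
\[
(I(h)-3)^2\ge(2\sqrt h+1)^2\ge4h+5\qquad\text{for all }h\ge1 .
\]
By Lemma~\ref{lem:quad} and Proposition~\ref{prop:payoff}, no player with $\alpha_i\le1/2$ can obtain more than $\alpha_i$, which is his payoff from following the protocol.
\end{proof}

\end{document}
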